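# On the tail indices of a random vector in unknown coordinates: exact rates of estimation when the indices nearly coincide

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear combinations of a heavy-tailed random vector in $\mathbb R^d$ can have up to $d$ different tail indices, and the marginals usually reveal only the largest. We find the minimax rate for estimating each of them, from independent copies of an operator regularly varying vector satisfying a Hall-type second-order condition with given parameter $\rho<0$. The exponent matrix need be neither diagonalisable nor identifiable. If $\eta_n=n^{\rho/(1-2\rho)}$ denotes the univariate rate, the minimax rate is $\eta_n^{1/d}$. More generally, if at most $m$ indices lie in any interval of a fixed short length, and neighbouring indices differ by at least a small $\Delta\ge0$, the rate is $\eta_n/(\Delta+\eta_n^{1/m})^{m-1}$. The lower bounds already hold for exponents that are diagonal in an unknown basis. The upper bounds are attained, without knowledge of $m$ or $\Delta$, by a ridge regression on randomly thresholded conditional tail moments of projections. The main step is a sharp perturbation inequality for a matrix $G$ known only through $u\mapsto e^{uG}e^{uG^\top}$. We deduce separation rates for tests of tail homogeneity and uniformly valid confidence intervals.

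**Keywords** Conditional tail moment · Heavy-tailed distribution · Minimax rate · Operator regular variation · Tail homogeneity · Tail index

**AMS Subject Classifications** 62G32 · 62C20 · 62H12 · 15A42

## 1 Introduction and motivation

Insurance losses, asset returns and river flows are often recorded as vectors with heavy-tailed components. Their analysis usually starts by applying the estimator of Hill (1975) to each component. The joint behaviour of these marginal estimators has been studied by Dematteo and Clémençon (2016), Kinsvater et al. (2016), Hoga (2018) and Stupfler (2019), and more recently by Daouia et al. (2024) and Chen and Zhou (2024). Stupfler (2019) obtains it from a representation of randomly thresholded average excesses, including conditional tail moments, by sums of independent variables. A main purpose of this literature is to decide whether one tail index describes the whole vector.

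Marginal estimators cannot settle that question. If $Z_1$ and $Z_2$ have tail indices $\gamma_1>\gamma_2$, both components of $X=(Z_1+Z_2,Z_1-Z_2)$ have index $\gamma_1$, while their difference has index $\gamma_2$. The coordinate-free framework is operator regular variation (Meerschaert and Scheffler 2001), in which the extremes of $X$ grow like $t^E$ for a matrix $E$. The tail indices of the portfolios $w^\top X$ are then the real parts $\gamma_1\ge\dots\ge\gamma_d$ of the eigenvalues of $E$.

Less is known about the estimation of these numbers. Meerschaert and Scheffler (1999) use the eigenvalues of the sample covariance matrix. Their method concerns directions of infinite variance and has a logarithmic rate. Virta et al. (2020) apply univariate estimators to estimated independent components. They recover the univariate limit laws if the unmixing matrix is estimated accurately enough, which for a root-$n$ estimator requires all indices to be below $1/2$. The estimators of Dominicy et al. (2017) are designed for elliptical laws, which have a single index.

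In one dimension, the best rate under a second-order condition with parameter $\rho<0$ is $\eta_n=n^{\rho/(1-2\rho)}$ (Hall and Welsh 1984). One may therefore ask whether some estimator satisfies

$$\max_{1\le j\le d}|\widehat\gamma_j-\gamma_j|=O_{\mathbb P}(\eta_n)\tag{1}$$

uniformly over the corresponding multivariate model. Uniformity matters here, because tail homogeneity is in doubt precisely when the indices are close.

There are two obstacles. First, eigenvalues are in general only Hölder continuous functions of a matrix, with exponent $1/d$ (see Elsner 1985). Second, a law with rotational symmetries has several exponents (Holmes et al. 1982), so $E$ is poorly identified near such a law.

We show that (1) is impossible and that the optimal rate is $\eta_n^{1/d}$. The second obstacle alone causes this loss, and the two obstacles together cause no further loss. We also find how the rate returns to $\eta_n$ as the indices separate. To our knowledge, these rates have not been obtained before. They resemble the minimax rates for finite mixtures with nearly coincident components (Heinrich and Kahn 2018), but the mechanism and the proofs are different.

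Section 2 contains the model, the estimator and the main results. Section 3 applies them to testing and to confidence intervals, and Section 4 discusses their limitations. All proofs are in the Supplementary Material at the end of the paper.

## 2 Framework and main results

Let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^d$, where $d\ge2$ is fixed. We write $|\cdot|$ for the Euclidean and Frobenius norms, $|\cdot|_1$ for the $\ell^1$ norm, and $t^E=e^{(\log t)E}$. Let $W=\{w:|w|_1\le1\}$. For $\rho<0$ and $L\ge2$, we use the following condition.

**$\mathcal O(E,\rho,L)$** The real matrix $E$ satisfies $|E|\le L$ and has eigenvalues with positive real parts. There are an invertible matrix $B$ and a measurable function $\ell:\mathbb R^d\to[0,\infty)$ such that:

- $\ell(s^{E^\top}w)=s\,\ell(w)$ for all $s>0$ and $w\in\mathbb R^d$;
- $\ell(w)\le L$ if $|w|_1\le1$, and $\ell(w)\ge2$ if $|w|_1\ge1$;
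- for all $t\ge1$ and $w\in W$,

$$\left|t\,\mathbb P\big(|w^\top t^{-E}BX|>1\big)-\ell(w)\right|\le Lt^\rho.\tag{2}$$

If $t\,\mathbb P(t^{-E}BX\in\cdot)$ converges vaguely to a measure $\nu$ not carried by a hyperplane, then $\ell(w)=\nu\{y:|w^\top y|>1\}$. The second requirement is then a normalisation, and (2) is a second-order condition on one-dimensional projections. None of $E$, $B$, $\ell$ is known, and no bound is placed on $B$.

For a real matrix $G$, let $\beta_1(G)\ge\dots\ge\beta_d(G)$ be the real parts of its eigenvalues. Our targets are $\gamma_j=\beta_j(E)$.

These depend only on the law of $X$. Indeed, for $w\ne0$ put $q(t)=|t^{E^\top}B^{-\top}w|_1$. By (2), $t\,\mathbb P(|w^\top X|>q(t))$ eventually lies in $[1,2L]$. By the Jordan decomposition, $\log q(t)/\log t$ has a limit $\gamma(w)$, and hence

$$\frac{\log\mathbb P(|w^\top X|>x)}{\log x}\longrightarrow-\frac1{\gamma(w)}\quad\text{as }x\to\infty.$$

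The subspace $\{w:\gamma(w)\le g\}\cup\{0\}$ has dimension $\#\{j:\gamma_j\le g\}$.

Let $\mathcal P$ be the class of laws satisfying $\mathcal O(E,\rho,L)$ for some $E$. For $1\le m\le d$ and $\Delta\ge0$, let $\mathcal P_{m,\Delta}$ be the subclass in which

- every closed interval of length $1/L$ contains at most $m$ of the $\gamma_j$;
- $\gamma_j-\gamma_{j+1}\ge\Delta$ for all $j<d$.

Thus $\mathcal P_{d,0}=\mathcal P$. We write $\mathcal P^{\rm diag}_{m,\Delta}$ for the further subclass in which $E$ can be taken diagonal. There, the absolute values of the components of $BX$ have Hall-type tails. Their Hill estimators would attain the rate $\eta_n$ if $B$ were known.

Our estimator is built from the empirical conditional tail moments considered by El Methni et al. (2014) and Stupfler (2019), taken with a negative order.

**Definition 1** Let $N(w)=\#\{i:|w^\top X_i|>1\}$ and $1\le k\le n$. For $u\in[-1,0]$, the *empirical tail moment matrix* is

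$$\widehat C(u)=(d+2)\int_{\mathbb R^d}ww^\top\left(1-\frac{N(w)}{ke^u}\right)_+dw.$$

If $s=ke^u$ is an integer, then $(1-N/s)_+=s^{-1}\sum_{i\le s}\mathbb 1_{\{N<i\}}$, and polar coordinates give

$$\widehat C(u)=\int_{\mathbb S^{d-1}}\theta\theta^\top\left\{\frac1s\sum_{i=1}^s|\theta^\top X|_{n-i+1,n}^{-(d+2)}\right\}d\theta.$$

Here $|\theta^\top X|_{1,n}\le\dots\le|\theta^\top X|_{n,n}$ are order statistics. The term in braces is the randomly thresholded conditional tail moment of order $-(d+2)$ of $|\theta^\top X|$.

Negative orders have been used in one dimension for robustness (Beran et al. 2014). Here the order is chosen for equivariance: replacing each $X_i$ by $AX_i$, with $A$ invertible, turns $\widehat C(u)$ into $|\det A|^{-1}A^{-\top}\widehat C(u)A^{-1}$.

The non-randomly thresholded version of $\widehat C$ and its population counterpart are

$$\widetilde C(u)=(d+2)\int_{\{\ell<e^u\}}ww^\top\left(1-\frac{N(w)}{ke^u}\right)dw,\qquad C(u)=(d+2)\int ww^\top\big(1-e^{-u}\ell(w)\big)_+dw.$$

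The matrix $\widetilde C(u)$ is a sum of independent terms. The next result is thus a matrix analogue of Corollary 2 in Stupfler (2019).

**Proposition 1** *Assume $\mathcal O(E,\rho,L)$, let $k\to\infty$ with $k\le\eta_n^{-2}$, and compute $N$ from the vectors $Y_i=(n/k)^{-E}BX_i$. Then, uniformly in $u\in[-1,0]$ and over $\mathcal P$,*

$$\widehat C(u)=\widetilde C(u)+O_{\mathbb P}(1/k)=C(u)+O_{\mathbb P}(1/\sqrt k).$$

*Moreover, $C(u)=e^{u\Lambda}C(0)e^{u\Lambda^\top}$ with $\Lambda=E^\top+\frac12(\operatorname{tr}E)I$.*

Write

$$M\circ S=MS+SM^\top,\qquad\Sigma_M(u)=e^{uM}e^{uM^\top}.$$

By Proposition 1, the matrix $\widehat\Sigma(u)=\widehat C(0)^{-1/2}\widehat C(u)\widehat C(0)^{-1/2}$ estimates $\Sigma_G(u)$, where $G=C(0)^{-1/2}\Lambda C(0)^{1/2}$. This curve satisfies $\Sigma_G(u)=I+G\circ\int_0^u\Sigma_G$, which is linear in $G$ once the curve is given.

**Definition 2** Let $\widehat G$ be the unique minimiser, over real $d\times d$ matrices $M$, of

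$$\int_{-1}^0\left|\widehat\Sigma(u)-I-M\circ\int_0^u\widehat\Sigma(v)\,dv\right|^2du+\frac{|M|^2}k.\tag{3}$$

The estimators of the tail indices are

$$\widehat\gamma_j=\beta_j(\widehat G)-\frac{\operatorname{tr}\widehat G}{d+2},\qquad1\le j\le d.$$

If $\widehat C(0)$ is not finite, we set $\widehat G=0$.

An invertible linear transformation of the data conjugates $\widehat\Sigma$, and hence $\widehat G$, by one orthogonal matrix. It therefore leaves the $\widehat\gamma_j$ unchanged. In particular, they can be computed from the $X_i$ and analysed through the $Y_i$.

The matrix $\widehat G$ need not be close to $G$. For instance, all skew-symmetric matrices give the same curve $\Sigma_G\equiv I$. Our first main result, which is deterministic, quantifies how well the curve nevertheless determines the real parts of the eigenvalues.

**Theorem 1** *Let $G,H$ be real $d\times d$ matrices with $|G|,|H|\le L$, and let $\varepsilon>0$ satisfy $\|\Sigma_G-\Sigma_H\|_{L^2(-1,0)}\le\varepsilon$. Suppose that every closed interval of length $1/L$ contains at most $m$ of the $\beta_j(G)$, where $1\le m\le d$. Then $|\operatorname{tr}(H-G)|\le C\varepsilon$ and, for $1\le p<d$,*

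$$\left|\sum_{j=1}^p\{\beta_j(H)-\beta_j(G)\}\right|\le\frac{C\varepsilon}{\{\beta_p(G)-\beta_{p+1}(G)+\varepsilon^{1/m}\}^{m-1}},$$

*where $C$ depends only on $d$ and $L$. In particular, with no condition on the spectrum,*

$$\max_j|\beta_j(H)-\beta_j(G)|\le C\varepsilon^{1/d}.$$

The classical bound gives the same exponent $1/d$ under the much stronger assumption $|H-G|\le\varepsilon$. Theorem 1 leads to the following error bound, in which $\Delta_j=\min_{l\ne j}|\gamma_j-\gamma_l|$.

**Theorem 2** *For $\alpha\in(0,1)$ there are constants $C$ and $k_0$, depending only on $d,L,\alpha$, with the following property. If $k_0\le k\le\eta_n^{-2}$ and the law of $X$ belongs to $\mathcal P_{m,0}$, then with probability at least $1-\alpha$,*

$$|\widehat\gamma_j-\gamma_j|\le\frac{Ck^{-1/2}}{(\Delta_j+k^{-1/(2m)})^{m-1}}\ \text{ for all }j,\qquad\left|\sum_{j=1}^d(\widehat\gamma_j-\gamma_j)\right|\le Ck^{-1/2}.$$

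No moment, density, independence or identifiability condition is imposed on the components of $X$. At a fixed law with distinct indices, the rate is $k^{-1/2}$, as for the Hill estimator. The next theorem shows that the deterioration for close indices is unavoidable, even in the diagonal model.

**Theorem 3** *There are positive constants $L_0,\Delta_0,c,n_0$, depending only on $d$ and $\rho$, such that for $L\ge L_0$, $n\ge n_0$, $0\le\Delta\le\Delta_0$ and $1\le m,j\le d$,*

$$\inf_{T_n}\ \sup_{P\in\mathcal P^{\rm diag}_{m,\Delta}}P^{\otimes n}\left(|T_n-\gamma_j|\ge\frac{c\,\eta_n}{(\Delta+\eta_n^{1/m})^{m-1}}\right)\ge\frac14,$$

*where the infimum is over all estimators.*

The laws used in the proof are operator regularly varying Gaussian mixtures, whose exponents have uniformly well-conditioned eigenvectors. The loss is therefore due neither to Jordan blocks nor to irregular densities. Taking $k=\lfloor\eta_n^{-2}\rfloor$ in Theorem 2 now answers the question of Section 1.

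**Corollary 1** *Let $L\ge L_0$ and $0\le\Delta=\Delta(n)\le\Delta_0$. On both $\mathcal P_{m,\Delta}$ and $\mathcal P^{\rm diag}_{m,\Delta}$, the minimax rate in probability for estimating any given $\gamma_j$, or all of them together, is*

$$\frac{\eta_n}{(\Delta+\eta_n^{1/m})^{m-1}}.$$

*The estimator of Definition 2 with $k=\lfloor\eta_n^{-2}\rfloor$ attains it for all $m$ and $\Delta$. On the full class $\mathcal P$, the rate is $n^{\rho/\{d(1-2\rho)\}}$.*

For example, when $\rho=-1$ and $d=3$, the rate in the diagonal model is $n^{-1/3}$ if the coordinates are known and $n^{-1/9}$ if they are not. The slower rate applies even to $\gamma_1$, the tail index of almost every portfolio.

## 3 Applications

### 3.1 Testing tail homogeneity

Tail homogeneity has two coordinate-free formulations. Let $\mathcal H_1\subset\mathcal P$ consist of the laws for which $E$ can be taken proportional to $I$, as in standard multivariate regular variation. Let $\mathcal H_2\subset\mathcal P$ consist of the laws with $\gamma_1=\dots=\gamma_d$. The second hypothesis allows Jordan blocks, and so allows the tails of different portfolios to differ by logarithmic factors.

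We test each hypothesis against $\{P\in\mathcal P:\gamma_1-\gamma_d\ge r\}$. The risk of a test is the sum of its two maximal error probabilities. We call $r_n$ the *separation rate* if, for large $n$, any prescribed positive risk is attainable at a large enough multiple of $r_n$, while every test has risk at least $1/2$ at some small multiple.

**Corollary 2** *For $L$ large enough, the separation rate is $\eta_n$ for $\mathcal H_1$ and $\eta_n^{1/d}$ for $\mathcal H_2$.*

In the diagonal model the two hypotheses coincide. Heterogeneity of order $\eta_n$ can then be detected, although the individual indices can be estimated uniformly only to order $\eta_n^{1/d}$. The tests in Kinsvater et al. (2016), Hoga (2018) and Stupfler (2019) address a different null hypothesis, the equality of the marginal indices. In our model, that hypothesis holds in almost every coordinate system.

### 3.2 Uniformly valid confidence intervals

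The bound of Theorem 2 involves the unknown gaps. These can be replaced by $\widehat\Delta_j=\min_{l\ne j}|\widehat\gamma_j-\widehat\gamma_l|$.

**Corollary 3** *Let $k\to\infty$ with $k\le\eta_n^{-2}$, and let $A_n\to\infty$ arbitrarily slowly. The intervals*

$$\widehat\gamma_j\pm\frac{A_nk^{-1/2}}{(\widehat\Delta_j+k^{-1/(2d)})^{d-1}},\qquad1\le j\le d,$$

*have simultaneous coverage tending to one, uniformly over $\mathcal P$. Also uniformly, their lengths are $O_{\mathbb P}\big(A_nk^{-1/2}(\Delta_j+k^{-1/(2d)})^{1-d}\big)$.*

Protection against nearly equal indices thus costs only the factor $A_n$, in order of magnitude, when the indices are in fact well separated.

## 4 Conclusion and discussion

In the worst case, not knowing the coordinates raises the sample size needed for a given accuracy to the power $d$. Conditional tail moments of projections attain this rate, and all the intermediate rates of Corollary 1.

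The constants in Theorem 1 come from compactness and are not explicit, so the intervals of Corollary 3 are conservative. We have not derived limit distributions, considered growing dimension, or chosen $k$ adaptively when $\rho$ is unknown.

The upper bounds use independence only through the empirical process bound (8) below. They therefore extend to any stationary sequence for which that bound holds.

## Supplementary Material: proofs

The letter $C$ without an argument denotes a constant that may change from line to line.

### A Preliminary results

**Lemma 1** *Consider the solutions of monic linear differential equations of fixed order $p$, with constant complex coefficients in a fixed bounded set. Three quantities are uniformly comparable: $\max_{i<p}|f^{(i)}(0)|$, the supremum of $|f|$ on a fixed complex disc, and the $L^2$ norm of $f$ on a fixed bounded real interval.*

*Proof* Each quantity is continuous in the coefficients and the initial data. It is homogeneous in the initial data, and positive unless they vanish. The claim follows by compactness. ∎

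Lemma 1 fails when the characteristic roots are unbounded. We deal with this by treating rapidly varying exponentials as separate variables.

Let $\delta=\delta_n\in(0,1]$ and $\omega=\omega_n\in\mathbb C^r$, with $r\ge0$ fixed. Assume that $\delta\omega$ is bounded and that

$$|a\cdot\omega|\to\infty\quad\text{for every }a\in\mathbb Z^r\setminus\{0\}.\tag{4}$$

We omit the index $n$. A sequence of functions on $\mathbb G=\mathbb C\times(\mathbb C\setminus\{0\})^r$ is called *admissible* if

$$f(t,z)=\sum_af_a(t)z^a,$$

where $a$ ranges over a fixed finite subset of $\mathbb Z^r$ and each $f_a$ solves an equation as in Lemma 1, uniformly in $n$. The size of $f$ is unrestricted. Put

$$\|f\|=\max_a\sup_{|t|\le1}|f_a(t)|,\qquad\partial=\frac{\partial}{\partial t}+\sum_{i=1}^r\omega_iz_i\frac{\partial}{\partial z_i},\qquad D=\delta\,\partial.$$

Admissibility is preserved by sums, products, multiplication by arbitrary scalar sequences, and $\partial$. Lemma 1 gives $\|Df\|=O(\|f\|)$, and $f=O(\|f\|)$ on compact sets. If $\|f\|=1$, a subsequence therefore converges locally uniformly to a non-zero Laurent polynomial in $z$ with entire coefficients.

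The next proof is a quantitative form of the classical reduction of order by Wronskians (see Pólya 1922).

**Lemma 2** *Let $\mathcal F_n$ be complex vector spaces of dimension at most $q$, where $q\ge1$, such that every sequence $f_n\in\mathcal F_n$ is admissible. Along a subsequence, there is a dense open set $\mathcal U\subset\mathbb G$ such that, for each $x\in\mathcal U$ and all large $n$,*

$$\|f\|\le C_x\,\delta^{1-q}\sum_{i=0}^{q-1}|D^if(x)|\quad\text{for all }f\in\mathcal F_n.$$

*Proof* We may assume $\mathcal F_n\ne\{0\}$. Choose $g\in\mathcal F_n$ with $\|g\|=1$, and pass to a subsequence on which $g\to g_\infty\ne0$. Set $\mathcal Wf=g\,\partial f-f\,\partial g$. We first show that if $g_\infty(x)\ne0$, then for large $n$,

$$\|f\|\le C_x\big(\|\mathcal Wf\|+|f(x)|\big)\quad\text{for all }f\in\mathcal F_n.\tag{5}$$

Otherwise, along a further subsequence, there are $f$ with $\|f\|=1$, $f\to f_\infty\ne0$, $\|\mathcal Wf\|\to0$ and $f_\infty(x)=0$.

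Choose $t_0$ such that $g_\infty(t_0,\cdot)$ is not identically zero. Choose $\vartheta\in\mathbb R^r$ such that the numbers $a\cdot\vartheta$ are distinct over the monomials $z^a$ of this Laurent polynomial. For large $s$, one monomial exceeds in modulus the sum of the moduli of the others on the torus $\mathbb T=\{|z_i|=e^{s\vartheta_i},\ i\le r\}$. Hence $g_\infty$ has no zero on $\mathbb D\times\mathbb T$, for some closed disc $\mathbb D$ centred at $t_0$.

On a neighbourhood of this set, $h=f/g$ is holomorphic for large $n$ and converges uniformly to $h_\infty=f_\infty/g_\infty$. Also $\partial h=\mathcal Wf/g^2\to0$. Taking Laurent coefficients on $\mathbb T$ gives

$$h_a'+(a\cdot\omega)h_a\to0\quad\text{on }\mathbb D,\text{ for each }a\in\mathbb Z^r.$$

Both $h_a$ and $h_a'$ converge. By (4), the limit of $h_a$ vanishes if $a\ne0$, and the limit of $h_0$ is constant. So $f_\infty$ is a constant multiple of $g_\infty$ on $\mathbb D\times\mathbb T$, and hence on $\mathbb G$. Evaluating at $x$ gives $f_\infty=0$, a contradiction. This proves (5).

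If $q=1$, then $\mathcal Wf=0$ and we are done. If $q\ge2$, the space $\mathcal W\mathcal F_n$ has dimension at most $q-1$, because $\mathcal Wg=0$. By induction, for $x$ in a dense open set,

$$\|\mathcal Wf\|\le C_x\delta^{2-q}\sum_{i<q-1}|D^i\mathcal Wf(x)|\le C_x\delta^{1-q}\sum_{i<q}|D^if(x)|.$$

The last step applies Leibniz's rule to $\mathcal Wf=\delta^{-1}(gDf-fDg)$. Intersect this open set with $\{g_\infty\ne0\}$ and use (5). ∎

For a real matrix $G$, let $\mathcal L S=G\circ S$ and $S_i=\mathcal L^iI=\Sigma_G^{(i)}(0)$. Define

$$\|K\|_G=\max_{0\le i<d^2}|K\circ S_i|.$$

If $|G|\le L$, the Cayley–Hamilton theorem for $\mathcal L$ gives $|K\circ S_i|\le C_i\|K\|_G$ for every $i$.

The following lemma is the core of Theorem 1. The dimension count in its second step is related to the observability rank condition of Hermann and Krener (1977).

**Lemma 3** *Let $G$ satisfy the assumptions of Theorem 1 and let $\delta\in(0,1]$. Let $\Pi$ be the spectral projector of a set of eigenvalues of $G$ lying at distance at least $\delta$ from the others. Then, for every real matrix $K$,*

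$$|\operatorname{Re}\operatorname{tr}(K\Pi)|\le C\delta^{1-m}\|K\|_G,$$

*where $C$ depends only on $d$ and $L$.*

*Proof* Suppose not. By homogeneity in $K$, there is a sequence of examples with $\|K\|_G\le1$ and $\delta^{m-1}|\operatorname{Re}\operatorname{tr}(K\Pi)|\to\infty$. Multiply $\delta$ by a sequence tending to zero slowly enough to preserve this divergence. Then $\delta\to0$, and the distance between the two sets of eigenvalues is of larger order than $\delta$.

*Step 1: clusters.* Pass to a subsequence on which the eigenvalues $\lambda_1,\dots,\lambda_d$ converge. By a diagonal argument, we may also assume that for every $b\in\mathbb Z^d$, the sequence $\sum_jb_j\lambda_j/\delta$ is either bounded or tends to infinity in modulus.

The vectors $b$ of the first kind form a subgroup with torsion-free quotient. This subgroup therefore has a complement in $\mathbb Z^d$, with a basis $b^{(1)},\dots,b^{(r)}$. Put $\omega_i=\sum_jb_j^{(i)}\lambda_j/\delta$. Then $\delta\omega$ is bounded, (4) holds, and

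$$\lambda_j/\delta=a_j\cdot\omega+O(1)\quad\text{for some fixed }a_j\in\mathbb Z^r.$$

Two eigenvalues have the same label $a_j$ exactly when they differ by $O(\delta)$. Let $\Pi_a$ be the spectral projector of the eigenvalues with label $a$. For large $n$, the projector $\Pi$ is a sum of some of the $\Pi_a$. It thus suffices to prove that $\operatorname{Re}\operatorname{tr}(K\Pi_a)=O(\delta^{1-m})$ for each $a$.

Fix $a$ and an eigenvalue $\lambda$ with that label. Let $Q$ be the spectral projector of all eigenvalues whose real parts have the same limit as $\operatorname{Re}\lambda$. For large $n$ it is real and has rank at most $m$. We claim that, for complex vectors $v\in\operatorname{ran}Q^\top$,

$$|v^\top KQS_iv|\le C|v|^2,\qquad0\le i<m.\tag{6}$$

To see this, consider the space of matrices $A$ with $A=AQ^\top$. It splits into the two $\mathcal L$-invariant subspaces $\{QA=A\}$ and $\{QA=0\}$. On the first, the real parts of the eigenvalues of $\mathcal L$ tend to $2\lim\operatorname{Re}\lambda$. On the second, their limits all differ from this number. The two characteristic polynomials therefore converge to coprime polynomials.

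Bézout's identity gives a polynomial $\pi$, of bounded degree and with bounded coefficients, such that $\pi(\mathcal L)A=QA$ on this space. Taking $A=S_iQ^\top$ gives $QS_iv=\{\pi(\mathcal L)S_i\}v$. Since $v^\top KSv=\frac12v^\top(K\circ S)v$ for symmetric $S$, and $\|K\|_G\le1$, we obtain (6).

*Step 2: an application of Lemma 2.* For $x=(t,z)\in\mathbb G$, define

$$V(x)=\sum_bz^b\exp\{t(G/\delta-(b\cdot\omega)I)\}\,\Pi_b,$$

where $b$ ranges over the labels. This matrix is invertible and commutes with $G$ and $Q$. The entries of $V$ and $V^{-1}$ are admissible, because $G/\delta-(b\cdot\omega)I$ has bounded eigenvalues on $\operatorname{ran}\Pi_b$. With $o=(0,1,\dots,1)$, we have

$$V(o)=I,\qquad DV=GV,\qquad D^i(VV^\top)=VS_iV^\top.$$

Let $|v|_*$ be the largest of the norms $\|\cdot\|$ of the entries of $V^\top v$. We claim that for large $n$, uniformly in $v\in\operatorname{ran}Q^\top$,

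$$\big\|v^\top KQVV^\top v\big\|\le C\delta^{1-m}|v|_*^2.\tag{7}$$

If not, choose a subsequence and vectors $v$ with $|v|_*=1$ for which $\delta^{m-1}$ times the left side diverges. Put

$$\Phi(x,y)=v^\top V(x)KV(x)^{-1}Q\,V(y)V(y)^\top v.$$

For every $x$, the function $\Phi(x,\cdot)$ belongs to the space

$$\mathcal F_n=\{c^\top QVV^\top v:c\in\mathbb C^d\},$$

which has dimension at most $m$ and does not depend on $x$. With $v_x=V(x)^\top v$, inequality (6) gives, for fixed $x$ and $i<m$,

$$D_y^i\Phi(x,y)\big|_{y=x}=v_x^\top KQS_iv_x=O(1).$$

By Lemma 2, along a subsequence, $\|\Phi(x,\cdot)\|=O(\delta^{1-m})$ for every $x$ in a dense set $\mathcal U$.

Now choose a Laurent coefficient and a point of the unit disc at which $\|\Phi(o,\cdot)\|$ is attained. Let $\varphi(x)$ be the value of the same coefficient of $\Phi(x,\cdot)$ at the same point. The function $\varphi$ is admissible, and $\delta^{m-1}\|\varphi\|\to\infty$ by the choice of $v$. Thus $\varphi/\|\varphi\|$ has a non-zero continuous subsequential limit that vanishes on $\mathcal U$. This contradiction proves (7).

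*Step 3: the trace.* Let $a'$ be the label of $\bar\lambda$, so that $\Pi_{a'}=\overline{\Pi_a}$. Write $*$ for the conjugate transpose, and set

$$A=\frac{G-\lambda I}{\delta},\qquad R=\int_0^1\Pi_ae^{tA}e^{tA^*}\Pi_a^*\,dt.$$

Take $w\in\operatorname{ran}\Pi_a^*=\operatorname{ran}\Pi_{a'}^\top$. The eigenvalues of $A^*$ on this space are bounded, so Lemma 1 gives

$$|w|_*^2+|\bar w|_*^2\le C\int_0^1|e^{tA^*}w|^2dt=C\,w^*Rw.$$

Apply (7) to $w+\bar w$ and to $w-\bar w$, and subtract the two quadratic forms. This yields

$$\big\|w^*KQVV^\top w+w^\top KQVV^\top\bar w\big\|\le C\delta^{1-m}w^*Rw.$$

For real $t$, the coefficient of $z^{a+a'}$ in the function on the left is

$$2\exp\big\{t\big(2\operatorname{Re}\lambda/\delta-(a+a')\cdot\omega\big)\big\}\operatorname{Re}\big(w^*K\Pi_ae^{tA}e^{tA^*}w\big).$$

The argument of the scalar exponential is bounded for $t\in[0,1]$. Dividing by this exponential and integrating over $t$ gives

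$$|\operatorname{Re}(w^*KRw)|\le C\delta^{1-m}w^*Rw.$$

Choose a basis $(w_i)$ of $\operatorname{ran}\Pi_a^*$ with $w_i^*Rw_j=\mathbb 1_{\{i=j\}}$. The matrix $\sum_iRw_iw_i^*$ vanishes on $\ker\Pi_a$ and fixes the basis $(Rw_j)$ of $\operatorname{ran}\Pi_a$. It therefore equals $\Pi_a$, and

$$\operatorname{Re}\operatorname{tr}(K\Pi_a)=\sum_i\operatorname{Re}(w_i^*KRw_i)=O(\delta^{1-m}).$$

This is the required contradiction. ∎

### B Proof of Theorem 1

We may assume that $\varepsilon$ is smaller than a constant depending on $d$ and $L$, since otherwise the result follows from boundedness.

Put $K=H-G$. By Lemma 1, $\Sigma_H^{(i)}(0)-S_i=O(\varepsilon)$ for each fixed $i$. Since

$$K\circ S_i=H\circ\{S_i-\Sigma_H^{(i)}(0)\}+\Sigma_H^{(i+1)}(0)-S_{i+1},$$

we have $\|K\|_G\le C\varepsilon$. In particular $|K+K^\top|\le C\varepsilon$, which gives the bound on the trace.

For $x\in[0,1]$, let $G_x=G+xK$ and $S_i^x=\Sigma_{G_x}^{(i)}(0)$. The recursion

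$$S_{i+1}^x-S_{i+1}=G_x\circ(S_i^x-S_i)+xK\circ S_i$$

shows that $S_i^x-S_i=O(\varepsilon)$. Hence $\|K\|_{G_x}\le C\varepsilon$ uniformly in $x$.

Let $s_p(x)=\sum_{j\le p}\beta_j(G_x)$, with $s_0=0$. These functions are continuous. Wherever $\beta_p(G_x)>\beta_{p+1}(G_x)$, the function $s_p$ is smooth and $s_p'(x)=\operatorname{tr}(K\Pi)$, where $\Pi$ is the real spectral projector of the first $p$ eigenvalues.

Suppose for the moment that all the $G_x$ satisfy the spectral assumption, with $2L$ in place of $L$. Put $\delta=\varepsilon^{1/m}$ and, for $c\in\mathbb R$,

$$F_c(x)=\max_{0\le p\le d}\{s_p(x)+\delta p^2/2-cp\}.$$

If $0<p<d$ attains the maximum, comparison with $p-1$ and $p+1$ gives $\beta_p(G_x)-\beta_{p+1}(G_x)\ge\delta$. Lemma 3 then yields $|s_p'(x)|\le C\varepsilon\delta^{1-m}=C\delta$. This bound also holds for $p=0$ and $p=d$. The continuous function $F_c$ thus has one-sided derivatives bounded by $C\delta$ everywhere, and $|F_c(x)-F_c(0)|\le C\delta$.

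Since $p\mapsto s_p(x)$ is concave,

$$0\le\inf_c\{F_c(x)+cp\}-s_p(x)\le d^2\delta/2.$$

It follows that $|s_p(x)-s_p(0)|\le C\varepsilon^{1/m}$ for all $x$ and $p$.

For $m=d$ the spectral assumption is void, so this argument applies unconditionally. It shows that no real part moves by more than $1/(4L)$ when $\varepsilon$ is small. This justifies the temporary assumption for every $m$.

Finally, let $g=\beta_p(G)-\beta_{p+1}(G)$ and let $C'$ be a large constant. If $g\le C'\varepsilon^{1/m}$, the bound just obtained is the required one. Otherwise the gap stays above $g/2$ along the whole path. Lemma 3 with $\delta=\min(1,g/2)$ then gives $|s_p'(x)|\le C\varepsilon g^{1-m}$, and we integrate over $x$. ∎

### C Proofs of Proposition 1 and Theorem 2

We work with the vectors $Y_i$. Put $\widehat\ell=N/k$ and $\zeta=\sup_W|\widehat\ell-\ell|$.

We use the following maximal inequality (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). For a pointwise measurable Vapnik–Chervonenkis class of subsets $A$ of a set $A_0$,

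$$\mathbb E\sup_A\left|\sum_{i=1}^n\{\mathbb 1_A(Y_i)-\mathbb P(Y_1\in A)\}\right|\le C\sqrt{n\,\mathbb P(Y_1\in A_0)},$$

where $C$ depends only on the dimension of the class.

The sets $\{y:|w^\top y|>1\}$, $w\in W$, form such a class, with $A_0=\{y:\max_j|y_j|>1\}$. By (2), $\mathbb P(Y_1\in A_0)\le2dLk/n$. Also, $k\le\eta_n^{-2}$ means that $(n/k)^\rho\le k^{-1/2}$. Therefore

$$\mathbb E\,\zeta\le Ck^{-1/2}.\tag{8}$$

*Proof of Proposition 1* Suppose that $\zeta\le1/4$. For $w\notin W$, we have $\widehat\ell(w)\ge\widehat\ell(w/|w|_1)>1$. All three integrals may therefore be restricted to $W$, and

$$\sup_u|\widehat C(u)-C(u)|\le C\zeta.\tag{9}$$

The integrands of $\widehat C(u)$ and $\widetilde C(u)$ differ only where $e^u$ lies between $\ell$ and $\widehat\ell$, and there they differ by at most $C\zeta$. By scaling,

$$\operatorname{Leb}\{\ell<y\}=y^{\operatorname{tr}E}\operatorname{Leb}\{\ell<1\}.$$

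Hence $\operatorname{Leb}\{|\ell-e^u|\le\zeta\}\le C\zeta$, and $\sup_u|\widehat C(u)-\widetilde C(u)|\le C\zeta^2$. The two expansions follow from (8). The formula for $C(u)$ follows from the substitution $w=e^{uE^\top}v$. ∎

*Proof of Theorem 2* We have

$$(2L)^{-E^\top}W\subset\{\ell\le1/2\}\subset\{\ell<1\}\subset W.$$

The eigenvalues of $C(0)$ therefore lie between two positive constants depending only on $d$ and $L$. In particular, $G=C(0)^{-1/2}\Lambda C(0)^{1/2}$ is bounded. Since $\beta_j(G)=\gamma_j+\frac12\operatorname{tr}E$,

$$\gamma_j=\beta_j(G)-\frac{\operatorname{tr}G}{d+2}.\tag{10}$$

By (8), the event $\{\zeta\le C/(\alpha\sqrt k)\}$ has probability at least $1-\alpha$. We work on this event, with $k\ge k_0$.

Inequality (9) gives $\sup_u|\widehat\Sigma(u)-\Sigma_G(u)|\le Ck^{-1/2}$. The criterion (3) is thus at most $C/k$ at $M=G$, and hence at $M=\widehat G$. It follows that $|\widehat G|\le C$, and that the residual

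$$R(u)=\widehat\Sigma(u)-I-\widehat G\circ\int_0^u\widehat\Sigma$$

has $L^2$ norm at most $Ck^{-1/2}$.

The difference $Z=\widehat\Sigma-\Sigma_{\widehat G}$ satisfies $Z(u)=R(u)+\widehat G\circ\int_0^uZ$. Gronwall's inequality gives $\|Z\|_{L^2}\le Ck^{-1/2}$. Therefore

$$\|\Sigma_{\widehat G}-\Sigma_G\|_{L^2(-1,0)}\le Ck^{-1/2}.\tag{11}$$

Apply Theorem 1 to $G$ and $\widehat G$, with a larger value of $L$. Each $\beta_j$ is a difference of two consecutive partial sums, so the result follows from (10). ∎

### D Proof of Theorem 3

As in Hall and Welsh (1984), we modify a law only above a level exceeded by about $\eta_n^{-2}$ observations. Write $\eta=\eta_n$ and $b=\min(|\rho|,1/4)$.

**Lemma 4** *Let $E_0,E_1$ range over a fixed bounded set of real matrices whose symmetric parts have spectrum in $[1/2,d+1]$. Put $\Omega(v)=e^{-vE_1}\Sigma_{E_0}(v)e^{-vE_1^\top}$, and suppose that*

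$$|\Omega(v)^{\pm1}-I|\le\tfrac12\eta\,e^{b|v|}\quad\text{for all }v\in\mathbb R.\tag{12}$$

*Then there are laws $P_i$ satisfying $\mathcal O(E_i,\rho,L)$, with $L$ independent of $n$, such that $P_0^{\otimes n}$ and $P_1^{\otimes n}$ are at total variation distance at most $1/2$. If $E_i=T_i\Gamma_iT_i^{-1}$ with $T_i^{\pm1}$ real and bounded, then $E_i$ may be replaced by $\Gamma_i$ in this conclusion.*

*Proof* Let $U$ be standard exponential and let $\xi\sim\mathcal N(0,I)$ be independent of $U$. Put $u_0=\log(n\eta^2)$, so that $e^{\rho u_0}=\eta$. Let $P_i$ be the law of $X^{(i)}$, where

$$X^{(0)}=e^{UE_0}\xi,\qquad X^{(1)}=\begin{cases}e^{UE_0}\xi,&U\le u_0,\\ e^{u_0E_0}e^{(U-u_0)E_1}\xi,&U>u_0.\end{cases}$$

Given $U=u_0+v>u_0$, one invertible linear map sends the two conditional laws to $\mathcal N(0,\Omega(v))$ and $\mathcal N(0,I)$. Since $y-1-\log y\le(y-1)(1-1/y)$, their Kullback–Leibler divergence is at most $\frac12|\Omega(v)-I|\,|\Omega(v)^{-1}-I|$. Revealing $U$ can only increase the divergence, so

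$$\operatorname{KL}(P_0^{\otimes n},P_1^{\otimes n})\le ne^{-u_0}\frac{\eta^2}8\int_0^\infty e^{(2b-1)v}dv\le\frac14.$$

Pinsker's inequality gives the bound in total variation.

It remains to check the tail condition. Let $\Psi(\sigma)=\mathbb P(\sigma|\xi_1|>1)$, and define

$$\sigma_v=|e^{vE_i^\top}w|,\qquad\ell_i(w)=\int_{\mathbb R}e^{-v}\Psi(\sigma_v)\,dv.$$

A change of variable gives $\ell_i(s^{E_i^\top}w)=s\,\ell_i(w)$. For $v\le0$,

$$e^{(d+1)v}|w|\le\sigma_v\le e^{v/2}|w|.$$

The functions $\Psi(\sigma)$ and $\sigma\Psi'(\sigma)$ are bounded and vanish at zero faster than any power. So $\ell_i$ is bounded on bounded sets and tends to infinity with $|w|$, uniformly in $E_i$.

Let $B_0=I$, $B_1=e^{u_0E_1}e^{-u_0E_0}$ and $t=e^x\ge1$. Given $U=x+v$, the variable $w^\top t^{-E_i}B_iX^{(i)}$ is centred Gaussian. Its standard deviation is $\sigma_v$, except when $i=1$ and $U\le u_0$. In that case its variance is $y^\top\Omega(U-u_0)y$, with $y=e^{vE_1^\top}w$, and (12) gives

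$$|\Omega(U-u_0)-I|\le\tfrac12\eta\,e^{|\rho|(u_0-U)}=\tfrac12e^{\rho U}.$$

In all cases the standard deviation is therefore $\sigma_v(1+\theta)$, with $|\theta|\le\frac12e^{\rho(x+v)}\le\frac12$. Use the mean value theorem for $v\ge-x$, and the inequality $e^{\rho(x+v)}\ge1$ for $v<-x$. This yields

$$\left|t\,\mathbb P\big(|w^\top t^{-E_i}B_iX^{(i)}|>1\big)-\ell_i(w)\right|\le t^\rho\int_{\mathbb R}e^{(\rho-1)v}\left\{\Psi(\sigma_v)+\sup_{\sigma\le2\sigma_v}\sigma\Psi'(\sigma)\right\}dv.$$

The integral is bounded uniformly for $w$ in bounded sets. The condition thus holds with $B=R_0B_i$ and $\ell(w)=\ell_i(R_0w)$, for a large constant $R_0$. For the last assertion, take $B=R_0T_i^{-1}B_i$ and $\ell(w)=\ell_i(R_0T_i^{-\top}w)$. ∎

We now need matrices with different spectra whose curves agree to high order. They come from the tridiagonal form of Schwarz (1956).

**Lemma 5** *Let $m\ge2$ and $\mu_1,\dots,\mu_m>0$. There are real $m\times m$ matrices $M_\tau$, affine in $\tau$, such that for $|\tau|\le1$ and $v\in\mathbb R$,*

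$$|\Sigma_{M_\tau}(v)-\Sigma_{M_0}(v)|\le C|\tau|\,|v|^me^{C|v|},\tag{13}$$

*and*

$$\det(xI-M_\tau)=\prod_{j=1}^m(x-\mu_j)+(2h\tau+\tau^2)\,p(x).\tag{14}$$

*Here $h>0$, and $p$ is a polynomial of degree $m-2$ that vanishes at none of the $\mu_j$.*

*Proof* Let $A$ be the companion matrix of $\prod_j(x-\mu_j)$, and let $y_0$ be a cyclic vector for $A$. The matrix

$$S=\int_0^\infty e^{-uA}y_0y_0^\top e^{-uA^\top}du$$

is positive definite and satisfies $A\circ S=y_0y_0^\top$. Hence $M_0=S^{-1/2}AS^{1/2}$ satisfies $M_0+M_0^\top=yy^\top$, where $y=S^{-1/2}y_0$ is cyclic for $M_0$.

Work in the orthonormal basis $e_1,\dots,e_m$ obtained by the Gram–Schmidt procedure from $y,M_0y,\dots,M_0^{m-1}y$. In this basis $M_0$ is upper Hessenberg, with positive subdiagonal entries $h_1,\dots,h_{m-1}$. Since $M_0+M_0^\top=|y|^2e_1e_1^\top$, it is tridiagonal, with superdiagonal entries $-h_i$ and diagonal $(|y|^2/2,0,\dots,0)$. Define $M_\tau$ by replacing $h=h_{m-1}$ with $h+\tau$ in both places.

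The characteristic polynomials $p_i$ of the leading blocks of $M_0$ satisfy $p_0=1$ and

$$p_i(x)=xp_{i-1}(x)+h_{i-1}^2p_{i-2}(x),\qquad i\ge2.$$

This gives (14) with $p=p_{m-2}$. It also shows that consecutive $p_i$ have no common root, so $h^2p(\mu_j)=-\mu_jp_{m-1}(\mu_j)\ne0$.

Finally, $M_\tau^ie_1=M_0^ie_1$ for $i\le m-2$. Therefore

$$|e^{uM_\tau}e_1-e^{uM_0}e_1|\le C|\tau|\,|u|^{m-1}e^{C|u|}.$$

The symmetric part of $M_\tau$ does not depend on $\tau$, so

$$\Sigma_{M_\tau}(v)=I+|y|^2\int_0^ve^{uM_\tau}e_1e_1^\top e^{uM_\tau^\top}du.$$

Inequality (13) follows. ∎

*Proof of Theorem 3* For $m\ge2$, use Lemma 5 with $\mu_i=2i$. For $m=1$, put $M_\tau=2+\tau$, which also satisfies (13). In both cases there is $\tau_0>0$ such that, for $0\le\tau\le\tau_0$:

- the eigenvalues of $M_\tau$ are real and lie within $1/2$ of $2,4,\dots,2m$, respectively;
- each has moved by at least a constant multiple of $\tau$;
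- the eigenvector matrices and their inverses are bounded.

For $m\ge2$, these facts follow from (14) and the implicit function theorem.

Put $\delta=\Delta+\eta^{1/m}$ and $\tau=c_1\eta/\delta^m$, where $c_1\le\tau_0$ is a small constant. Let $q\in\{1,\dots,d-m+1\}$, and let $J$ be the diagonal matrix formed by the other integers in this set. Define

$$E_0=\operatorname{diag}(qI_m+\delta M_0,\,J),\qquad E_1=\operatorname{diag}(qI_m+\delta M_\tau,\,J).$$

By the choice of $\Delta_0$ and $n_0$, we may make $\delta$ as small as needed. The eigenvalues of the first block then lie in $[q,q+1/2]$ and are at least $\delta\ge\Delta$ apart. Both spectra thus meet the requirements of $\mathcal P_{m,\Delta}$ when $L>2$. Choose $q$ so that the $j$th largest eigenvalue belongs to the first block.

The matrix $\Omega(v)$ is the identity outside the first block. On that block,

$$\Omega(v)-I=e^{-\delta vM_\tau}\{\Sigma_{M_0}(\delta v)-\Sigma_{M_\tau}(\delta v)\}e^{-\delta vM_\tau^\top}.$$

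Also $|\Omega(v)^{-1}|\le Ce^{C\delta|v|}$. By (13),

$$|\Omega(v)^{\pm1}-I|\le C\tau\delta^m|v|^me^{C\delta|v|}=Cc_1\eta\,|v|^me^{C\delta|v|}.$$

This implies (12) when $\delta$ and $c_1$ are small.

Lemma 4 now provides two laws in $\mathcal P^{\rm diag}_{m,\Delta}$. Every test between them has error probabilities summing to at least $1/2$. Their $j$th indices differ by at least a constant multiple of $\delta\tau=c_1\eta/\delta^{m-1}$. Given an estimator, consider the test that selects the nearer of the two index values. Under one of the two laws, the estimator then errs by at least half their distance with probability at least $1/4$. ∎

### E Proofs of the results of Section 3

*Proof of Corollary 2* Take $k=\lfloor\eta^{-2}\rfloor$.

For $\mathcal H_1$, let $\operatorname{sp}(G)$ be the difference between the extreme eigenvalues of $(G+G^\top)/2$. By (11) and Lemma 1, $\operatorname{sp}(\widehat G)=\operatorname{sp}(G)+O_{\mathbb P}(\eta)$ uniformly over $\mathcal P$. Under $\mathcal H_1$ we have $\operatorname{sp}(G)=0$. In general, the real parts of the eigenvalues of $G$ lie between the extreme eigenvalues of its symmetric part, so $\operatorname{sp}(G)\ge\gamma_1-\gamma_d$. Rejecting when $\operatorname{sp}(\widehat G)$ exceeds a large multiple of $\eta$ gives the upper bound. For the lower bound, apply Lemma 4 with $E_0=I$ and $E_1=I+c\eta\,e_1e_1^\top$, which satisfy (12) for small $c$.

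For $\mathcal H_2$, the upper bound follows from Theorem 2 with $m=d$, by rejecting when $\widehat\gamma_1-\widehat\gamma_d$ exceeds a large multiple of $\eta^{1/d}$.

For the lower bound, use Lemma 5 with $m=d$ and all $\mu_j=1$. Fix a small $\tau$ such that $(2h\tau+\tau^2)p(1)<0$. By (14), $M_\tau$ has a real eigenvalue larger than $1$ and has trace $d$. Hence $\beta_1(M_\tau)>\beta_d(M_\tau)$. Set $E_0=I+\delta M_0$ and $E_1=I+\delta M_\tau$, with $\delta=c\eta^{1/d}$. As in the proof of Theorem 3, condition (12) holds for small $c$, and Lemma 4 concludes the argument. ∎

*Proof of Corollary 3* On the event of Theorem 2 with $m=d$, we have $|\widehat\Delta_j-\Delta_j|\le Ck^{-1/(2d)}$. The ratio of $\widehat\Delta_j+k^{-1/(2d)}$ to $\Delta_j+k^{-1/(2d)}$ therefore lies between $1/(1+C)$ and $1+C$. Both claims follow, since $A_n\to\infty$ and $\alpha$ is arbitrary. ∎
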